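# The Critical Scale for Minimum Spectral Connectivity Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum spectral connectivity projection pursuit seeks the projection of a dataset whose graph Laplacian has the smallest second eigenvalue. We determine, with the sharp constant, how small the scaling parameter $\sigma$ can be before this search overfits. We consider $N$ independent observations in $\mathbb R^d$, projections of fixed dimension $l$, and Gaussian similarity graphs on the projected points that lie in a fixed cube. We assume $(\log N)^{l/2}\ll d\ll N$, with tail and density conditions that hold, for example, for well conditioned Gaussian mixtures with bounded means. There is an explicit critical scale $\sigma_c$, of order $\sqrt{d/N}$ for planar projections. If $\sigma\to0$ and $\sigma\ge(1+\epsilon)\sigma_c$, each rescaled eigenvalue of fixed index approaches its population value uniformly over all projections. If $\sigma\le(1-\epsilon)\sigma_c$, the minimum rescaled connectivity tends to zero whether or not there are clusters, and for $l\ge2$ the optimal eigenvector concentrates on a vanishing fraction of the data. For planar projections, the standard Laplacian and $d\ge\sqrt N$, a balance constraint lowers the transition to $d/N$, up to logarithmic factors.

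**keywords:** Spectral clustering, projection pursuit, consistency, phase transition, high dimensional data

## 1 Introduction

Spectral clustering is easily misled by irrelevant features. One remedy is to cluster a projection of the data, chosen using the spectral objective itself. Niu et al. (2011) minimise a sum of Laplacian eigenvalues over projections. Hofmeyr et al. (2019) minimise the second eigenvalue, which they call the spectral connectivity. They prove that, for a fixed dataset, the optimal univariate projection tends to the normal of a maximum margin hyperplane as the scaling parameter $\sigma$ tends to zero. They also report that the search often isolates a small group of points, even in moderate dimensions. This leaves a basic statistical question open. When does a weakly connected projection reflect the distribution, and when has the search manufactured it?

Existing consistency theory treats a single point cloud. Von Luxburg et al. (2008) take $\sigma$ fixed. García Trillos and Slepčev (2018) and Calder and García Trillos (2022) let $\sigma\to0$, down to about $(\log N/N)^{1/l}$ in dimension $l$, and Hofmeyr (2020) studies the recovery of level sets. These results do not cover a projection chosen using the same data. The theory of projection pursuit does allow such a choice. Bickel et al. (2018) show that all univariate projections of a Gaussian sample are nearly Gaussian when $d/N\to0$. Montanari and Zhou (2024) and Huang et al. (2026) study which projected distributions algorithms can reach when $d$ is proportional to $N$. However, closeness in distribution does not control a Laplacian eigenvalue, which can be ruined by a vanishing fraction of the points.

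We answer the question for the Gaussian kernel, in every fixed projection dimension, for both the standard and normalised Laplacians. We assume $(\log N)^{l/2}\ll d\ll N$ and the regularity conditions of Section 2, and we discard projected points outside a fixed cube. Above an explicit scale $\sigma_c$, and as $\sigma\to0$, the whole optimisation surface converges uniformly. Below it, the global optimum comes from an empty region that the search has created. To our knowledge this is the first consistency theorem for this method, and the first sharp threshold for spectral convergence uniformly over projections.

Section 2 gives the setting. Section 3 describes the two sides of the transition, Section 4 treats a balance constraint, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

Let $x_1,\dots,x_N$ be independent copies of $X\in\mathbb R^d$. Fix $l\ge1$ and $\beta>0$, and put $\Delta=[-\beta,\beta]^l$. A *projection* is a $d\times l$ matrix $V$ with $V^\top V=I$. Its graph has as vertices those points $p_i=V^\top x_i$ which lie in $\Delta$, and all sums over points refer to these vertices. The similarities are
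$$A_{ij}=k(|p_i-p_j|/\sigma),\qquad k(s)=e^{-s^2/2}.$$
With $D$ the diagonal matrix of row sums of $A$, the standard and normalised Laplacians are $L=D-A$ and $L_{\mathrm N}=D^{-1/2}LD^{-1/2}$. By an eigenvector in the normalised case we mean a solution of $Lu=\lambda Du$.

Some treatment of remote points is needed. For standard Gaussian data with $d\gg\log N$, the direction $x_1/|x_1|$ places $x_1$ at distance about $\sqrt d$ from all other points. Hofmeyr et al. (2019) pull remote points towards a box. We remove them, and our theorems concern this version of the objective.

Let $\lambda_j$ denote the $j$-th smallest eigenvalue, and set $c_l=(2\pi)^{l/2}$. The rescaled eigenvalues are
$$\Lambda_j(V)=\frac{2\lambda_j(L)}{c_lN\sigma^{l+2}},\qquad \tilde\Lambda_j(V)=\frac{2\lambda_j(L_{\mathrm N})}{\sigma^2}.$$
For a positive function $\rho$ on $\Delta$, put $E(f)=\int_\Delta|\nabla f|^2\rho^2$. Let $\nu_j(\rho)$ and $\tilde\nu_j(\rho)$ be the $j$-th min–max values on $H^1(\Delta)$ of
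$$E(f)\Big/\int_\Delta f^2\rho\qquad\text{and}\qquad E(f)\Big/\int_\Delta f^2\rho^2 .$$
These weighted Neumann eigenvalues are the usual continuum limits. The *population objective* is $\nu_2(\rho_V)$ or $\tilde\nu_2(\rho_V)$, where $\rho_V$ is the density of $V^\top X$.

Both $d$ and the law of $X$ may change with $N$. We assume that
$$d/N\to0,\qquad d/(\log N)^{l/2}\to\infty, \tag{1}$$
and that the following hold for a constant $B\ge1$.

* **(A1)** $\mathbb E\exp(|v^\top X|/B)\le2$ for every unit vector $v$.
* **(A2)** For every $j\le d$, each orthogonal projection of $X$ onto a $j$-dimensional subspace has density at most $B^j$.
* **(A3)** For $z\in\Delta$ we have $\rho_V(z)\ge1/B$, and $\rho_V(z)$ is $B$-Lipschitz in $(V,z)$, with the Frobenius norm on $V$.

These conditions hold for Gaussian mixtures with bounded means and with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. They also hold if $X$ is any vector satisfying (A1) plus independent isotropic Gaussian noise of fixed variance, so clusters need not be convex. Almost sure statements are valid for any joint realisation of the samples for different $N$.

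## 3 The Critical Scale

For $l\ge2$, let $\omega_l$ be the volume of the unit ball, and put $\kappa(z)=2^{-i}\omega_l$ when $z$ lies on exactly $i$ facets of $\Delta$. For $l=1$, put $\kappa\equiv1$. Define
$$q(V)=\min_{z\in\Delta}\kappa(z)\rho_V(z),\qquad q_*=\min_Vq(V),\qquad \tau=\log(N/d),\qquad a=\min\{l,2\},$$
and
$$r=\Big(\frac{d\tau}{Nq_*}\Big)^{1/l},\qquad \sigma_c=r\sqrt{\frac{l}{2a\tau}}. \tag{2}$$
In particular,
$$\sigma_c=\frac{d\sqrt{\log(N/d)}}{\sqrt2\,q_*N}\quad(l=1),\qquad\qquad \sigma_c=\sqrt{\frac{d}{2q_*N}}\quad(l=2).$$
The logarithms cancel for $l=2$, which is the dimension used by Hofmeyr et al. (2019). For standard Gaussian data it gives $\sigma_c=2e^{\beta^2/2}\sqrt{d/N}$.

**Theorem 1.** *Assume (1) and (A1)–(A3). Almost surely, for every $\epsilon>0$, every sequence $\sigma\to0$ with $\sigma\ge(1+\epsilon)\sigma_c$, and every fixed $j$,*
$$\sup_V|\Lambda_j(V)-\nu_j(\rho_V)|\to0,\qquad \sup_V|\tilde\Lambda_j(V)-\tilde\nu_j(\rho_V)|\to0 .$$
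*Moreover, let $V_N$ be projections with $\rho_{V_N}\to\rho$ uniformly on $\Delta$ along a subsequence. Let $u$ be a second eigenvector for either Laplacian, with $N^{-1}\sum u_i^2=1$. Along a further subsequence there is a second eigenfunction $f$ of the corresponding population problem such that*
$$\frac1N\sum_i(u_i-\phi(p_i))^2\to\int_\Delta(f-\phi)^2\rho\qquad\text{for all }\phi\in C(\Delta). \tag{3}$$

Both $\sigma$ and $V_N$ may depend on the data. Call $\hat V$ *optimal* if it attains $\inf_V\Lambda_2(V)$, or $\inf_V\tilde\Lambda_2(V)$, within a factor $1+o(1)$. Under Theorem 1, an optimal projection minimises the corresponding population objective up to $o(1)$. The same holds for sums of a fixed number of eigenvalues, as used by Niu et al. (2011). The next theorem shows that the constant in (2) cannot be lowered.

**Theorem 2.** *Assume (1) and (A1)–(A3). Almost surely, for every $\epsilon\in(0,1)$ and every sequence $0<\sigma\le(1-\epsilon)\sigma_c$, the following hold.*

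1. *$\inf_V\Lambda_2(V)\to0$ and $\inf_V\tilde\Lambda_2(V)\to0$, whereas both population objectives are uniformly bounded away from zero.*
2. *Let $l\ge2$, and let $\hat V$ be optimal for either Laplacian. Centre and scale its second eigenvector so that $\sum u_i=0$ and $N^{-1}\sum u_i^2=1$. Then $N^{-1}\sum|u_i|\to0$.*
3. *Let $l=1$, and let $\hat V$ be optimal for either Laplacian. Then $q(\hat V)-q_*\to0$.*

Part 2 says that $o(N)$ points carry all but $o(1)$ of the squared norm of the eigenvector. Part 3 says that the univariate method selects asymptotically minimum density hyperplanes, in the sense of Pavlidis et al. (2016), with offset restricted to $\Delta$. A link between large gaps and low density was proved for data on the line by Ben-David et al. (2009).

For one deterministic projection, the proof of Theorem 1 applies whenever $\sigma\to0$ and $N\sigma^l/\log N\to\infty$, since Chernoff's bound then shows that no cell is irregular in the sense of Appendix A.1. By (1), this includes scales far below $\sigma_c$. At those scales the failure is caused by the search alone.

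The heuristic behind (2) is as follows. At the relevant resolution there are about $e^{d\tau}$ distinct projections. A region of probability $p$ is empty with probability about $e^{-Np}$, so the search can empty a region of probability $d\tau/N$. On the line this gives a gap of length $r$, which becomes the bottleneck when $k(r/\sigma)<\sigma$. For $l\ge2$, a region this small cannot divide the window, but it can form a moat of width $r$ around a small group. That group becomes the bottleneck when $k(r/\sigma)<\sigma^2$. The main work is to show that no other arrangement of depleted or overfull regions does more damage.

## 4 Balanced Partitions

Theorem 2 suggests excluding vectors which concentrate on few points. Define
$$\|u\|^2=\frac1N\sum_iu_i^2,\qquad \mathcal E(u)=\frac{2u^\top Lu}{c_lN^2\sigma^{l+2}},$$
$$\Lambda^M(V)=\min\Big\{\mathcal E(u):\ \textstyle\sum u_i=0,\ \|u\|=1,\ \max|u_i|\le M\Big\}.$$
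Without the last constraint this is $\Lambda_2(V)$. For a two-valued vector, the constraint is a lower bound on the size of the smaller cluster.

**Theorem 3.** *Let $l=2$, and assume (1) and (A1)–(A3). There is $M_0=M_0(\beta,B)$ such that, for each fixed $M>M_0$, the following hold almost surely.*

1. *If $\sigma\to0$, $N\sigma/(d\tau)\to\infty$ and $N\sigma^2/\log N\to\infty$, then $\sup_V|\Lambda^M(V)-\nu_2(\rho_V)|\to0$.*
2. *If $\sigma\le d\sqrt\tau/(7BN)$, then $\inf_V\Lambda^M(V)\to0$.*

When $d\ge\sqrt N$, the last condition in part 1 follows from the one before it. The constraint then leaves the population objective unchanged and lowers the transition from $\sqrt{d/N}$ to $d/N$, up to logarithmic factors.

## 5 Conclusions

Under (1) and (A1)–(A3), the windowed objective has a sharp transition between uniform consistency and overfitting. For planar projections it occurs at $N\sigma^2=d/(2q_*)$. The number of observations within one kernel width must therefore be proportional to the ambient dimension, although the graph is built in the plane.

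We have not described the behaviour at $\sigma=(1+o(1))\sigma_c$, and Theorem 3 leaves a gap of order $\sqrt\tau$. Our negative results concern global optima. Whether efficient local methods reach the spurious projections just below $\sigma_c$ remains open.

## A Proofs

We write $\lesssim$ for inequality up to a constant that may depend on $l,\beta,B$ and on fixed tolerances, but not on $N$, $V$ or $\sigma$. A factor $\tau^{O(1)}$ lies between two fixed powers of $\tau$. Since $q_*\asymp1$, (1) and (2) give
$$r,\ \sigma_c=e^{-\tau/l}\tau^{O(1)},\qquad k(r/\sigma_c)=e^{-a\tau/l},\qquad N\sigma_c^l\asymp d\tau^{1-l/2}\gg\log N,\qquad \sqrt d\,\tau\gg\log N. \tag{4}$$
For the last two relations, consider $d\le\sqrt N$ and $d>\sqrt N$ separately. Every exceptional event below has probability at most $N^{O(1)}e^{-c\sqrt d\,\tau}$, so the Borel–Cantelli lemma applies. All tolerances are taken rational.

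### A.1 Counts in all projections

For $G\subset\mathbb R^l$, put $\mu_V(G)=\mathbb P(V^\top X\in G)$ and $n_V(G)=\#\{i\le N:V^\top x_i\in G\}$. A *grid* of side $h$ is a partition of $\Delta$ into cubes of side $h$, called *cells*.

**Lemma 4.** *For each $\eta\in(0,1/2)$ there are $c\in(0,1/2)$ and $K$ such that, almost surely for all large $N$, the following hold for every $V$, every grid with $h\ge d/N$ and $Nh^l\ge K\log N$, and every union $G$ of cells.*

*(a) If $N\mu_V(G)\ge Kd\tau$, then $|n_V(G)-N\mu_V(G)|\le\eta N\mu_V(G)$.*

*(b) If $h\ge\eta\sigma_c$ and $N\mu_V(G)\ge(1+\eta)d\tau$, then $n_V(G)\ge cN\mu_V(G)$.*

**Proof.** We first show that, for every unit vector $w$, fewer than $d$ observations have $|w^\top x_i|>\tau^2$. This is a crude form of an estimate of Adamczak et al. (2010). If it fails, then for some set $S$ of $d$ indices the seminorm $\sum_{i\in S}|w^\top x_i|$ exceeds $d\tau^2/2$ at a point of a fixed $1/2$-net of the sphere. By (A1) and Markov's inequality, this has probability at most
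$$(eN/d)^d\,5^d\,2^d\,e^{-d\tau^2/(2B)}\le e^{-d\tau}.$$

For each grid take an $h/\tau^3$-net of the projections in Frobenius norm, of size at most $(3\sqrt l\,\tau^3/h)^{dl}$. Its logarithmic size is at most $2ld\tau$. If $h\ge\eta\sigma_c$, it is at most $(1+o(1))d\tau$.

Let $V'$ be the net point nearest to $V$. Applying the first paragraph to each column of $V-V'$ shows that $|(V-V')^\top x_i|\le h/\tau$ for all but $ld$ observations. Form $G^\pm$ by dilating each cell of $G$ about its centre by the factor $1\pm3/\tau$. Then
$$n_{V'}(G^-)-ld\le n_V(G)\le n_{V'}(G^+)+ld .$$
Also $\mu_{V'}(G^\pm)=(1+o(1))\mu_V(G)$ uniformly, by (A2) and (A3). As $ld=o(d\tau)$, it suffices to control the binomial variables $n_{V'}(G^\pm)$. Write $\bar n$ for the mean of such a variable.

There are at most $N$ grids, each with at most $N$ cells. If $G$ consists of $i$ cells, then $\bar n\ge iNh^l/(2B)$. The number of such unions is therefore at most $N^i\le e^{2B\bar n/K}$, and it is $e^{o(\bar n)}$ if $h\ge\eta\sigma_c$.

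For (a), a relative deviation of $\eta/2$ has probability at most $2e^{-\eta^2\bar n/12}$, and $\bar n\ge Kd\tau/2$. A union bound succeeds for large $K$.

For (b), we have $\bar n\ge(1+\eta/2)d\tau$. The count is below $2c\bar n$ with probability at most $e^{-\psi(2c)\bar n}$, where $\psi(s)=1-s+s\log s$. Choose $c$ so that $(1+\eta/2)\psi(2c)>1$, and the union bound succeeds again. ∎

Call a cell $C$ *irregular* if $|n_V(C)-N\mu_V(C)|>\eta N\mu_V(C)$, and *thin* if $n_V(C)<cN\mu_V(C)$. Thin cells are irregular. Let $Q$ be the number of irregular cells. Applying (a) separately to the unions of overfull and of underfull cells gives the first bound in
$$Q\lesssim\frac{d\tau}{Nh^l},\qquad n_V(G)\lesssim N\mu_V(G)+d\tau. \tag{5}$$
The second holds for every union $G$ of cells, by adding cells until (a) applies. If $h\ge\eta\sigma_c$, then $Q\lesssim\tau^{l/2}$, and (b) gives
$$N\mu_V(\text{union of the thin cells})<(1+\eta)d\tau. \tag{6}$$

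For a vector $u$ and a non-thin cell $C$, let $\bar u_C$ be the mean of $u$ over the points in $C$. Put
$$F(C,C')=\frac1{N^2h^l}\sum_{p_i\in C,\,p_j\in C'}A_{ij}(u_i-u_j)^2,\qquad F=\sum_{C,C'}F(C,C')=\frac{2u^\top Lu}{N^2h^l}.$$
Suppose that $C'$ is not thin and all similarities between $C$ and $C'$ are at least $b$. Since $n_V(C')\gtrsim Nh^l$, Jensen's inequality gives
$$\frac1N\sum_{p_i\in C}(u_i-\bar u_{C'})^2\lesssim\frac{F(C,C')}b,\qquad h^l(\bar u_C-\bar u_{C'})^2\lesssim\frac{F(C,C')}b. \tag{7}$$
The second inequality requires that $C$ is also not thin.

We give each thin cell the value $\bar u_{C'}$ of a nearest non-thin cell $C'$, breaking ties to the left when $l=1$. This defines a step function $\bar u$ on $\Delta$. Its total variation is $\sum h^{l-1}|\bar u_C-\bar u_{C'}|$, summed over pairs of cells that share a face. We call such cells *adjacent*.

### A.2 Creating an empty region

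The next proof adds one constraint at a time, a method familiar from the study of perceptrons (Talagrand, 2011; Xu, 2021). It uses only (A2), $d\to\infty$ and $d/N\to0$, and is valid for any fixed projection dimension $l$.

**Lemma 5.** *Let $V_0$ and the Borel set $H\subset\mathbb R^l$ be deterministic, with $\operatorname{diam}H\le\varrho\asymp(d\tau/N)^{1/l}$. Fix $\epsilon\in(0,1)$, and suppose that $N\mu_V(H)\le(1-\epsilon)d\tau$ whenever $\|V-V_0\|_F\le2\sqrt l/\tau$. Then, almost surely for all large $N$, some such $V$ has $n_V(H)=0$.*

**Proof.** Let $U$ have $l$ independent columns, each uniform in the ball of radius $1/\tau$ in the orthogonal complement of the columns of $V_0$. Let $\pi$ be the law of
$$V=(V_0+U)(I+U^\top U)^{-1/2}.$$
This is a projection within $2\sqrt l/\tau$ of $V_0$. Set $s=\varrho\,e^{\epsilon\tau/(4l)}$ and $m=\lceil\sqrt d\rceil$.

Say that $V$ is *close* to a subspace $W$ if each of its columns is within $s$ of $W$. Each column of $U$ is then within $O(s)$ of the projection of $W$ onto that orthogonal complement. A product of two unit balls lies in a ball of radius $\sqrt2$. Hence, for $\dim W\le m$,
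$$\pi(V\text{ is close to }W)\le\big[2^d\,O(s\tau)^{d-l-m}\big]^l=e^{-(1-\epsilon/4-o(1))d\tau}. \tag{8}$$

Let $Z_i$ be the $\pi$-measure of the set of projections which send none of $x_1,\dots,x_i$ into $H$. Let $\pi_i$ be $\pi$ conditioned on this set, and put $y_{i+1}=\pi_i\{V:V^\top x_{i+1}\in H\}$. Thus $Z_{i+1}=Z_i(1-y_{i+1})$. Stop when $Z_i<e^{-(1-\epsilon/2)d\tau}$, and set all later $y$'s to zero. Before stopping, (8) gives
$$\pi_i(V\text{ is close to }W)\le e^{-\epsilon d\tau/5}.$$

Condition on the first $i$ observations and draw $V_1,\dots,V_m$ independently from $\pi_i$. Except with probability $me^{-\epsilon d\tau/5}$, we can choose successively a column $v_j$ of $V_j$ at distance more than $s$ from the span of $v_1,\dots,v_{j-1}$. By (A2), the vector $(v_j^\top X)_{j\le m}$ then has density at most $(B/s)^m$. If $V_j^\top X\in H$ for all $j$, each of its coordinates lies in a prescribed interval of length $\varrho$. Therefore
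$$\mathbb E[y_{i+1}^m\mid x_1,\dots,x_i]\le(B\varrho/s)^m+me^{-\epsilon d\tau/5}.$$
Markov's inequality gives $\mathbb P(y_{i+1}>1/\tau)\le e^{-c\sqrt d\,\tau}$ for a constant $c>0$.

The $y_i$ lie in $[0,1]$ and have conditional means at most $(1-\epsilon)d\tau/N$. Chernoff's argument gives $\sum y_i\le(1-3\epsilon/4)d\tau$, except with probability $e^{-c'd\tau}$. Outside these events, up to and including the stopping time,
$$-\log Z_i\le\frac{\sum_jy_j}{1-1/\tau}<(1-\epsilon/2)d\tau .$$
So the process never stops, and $Z_N>0$. ∎

### A.3 Proof of Theorem 1

Fix $\eta<\min\{\epsilon,1\}/2$, and use a grid with $h\ge\eta\sigma$ and $h/\sigma\to\eta$. If $Q\ge1$, then (5) forces $N\sigma^l\lesssim d\tau$. In that case
$$\sigma=e^{-\tau/l}\tau^{O(1)},\qquad Q\le\sigma^{-o(1)},\qquad \max_Cn_V(C)\le N\sigma^{l-o(1)}. \tag{9}$$
Call two cells *linked* if their distance is at most $R=(1+\epsilon/2)r$. The treatment of the boundary in the next lemma follows the theory of random geometric graphs (Penrose, 2003).

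**Lemma 6.** *There is $\gamma\in(0,1/4)$ such that the following hold for large $N$ and every $V$ with $Q\ge1$. Points in linked cells have similarity at least $\sigma^{a-4\gamma}$. Every cell is linked to a non-thin cell. If $l=1$, consecutive non-thin cells are linked. If $l\ge2$, each connected component of the graph of linked non-thin cells has at least $\sigma^{-\gamma}$ cells.*

**Proof.** Linked cells have similarities at least $k(R/\sigma+O(1))$, and
$$\frac{R^2}{2\sigma^2}\le\Big(\frac{1+\epsilon/2}{1+\epsilon}\Big)^2\frac{a\tau}l .$$
With (9), this proves the first assertion for small $\gamma$. For $l=1$, (6) shows that the thin cells have total length less than $(1+\eta)r<R$, which proves the rest.

Let $l\ge2$, and let $S\subset\Delta$ be a nonempty compact set of diameter $o(1)$. Put
$$W=\{z\in\Delta\setminus S:\operatorname{dist}(z,S)\le R\}.$$
Suppose that exactly $i$ facets of $\Delta$ are within $R$ of $S$. They are mutually orthogonal. Let $S'$ be the union of the images of $S$ under the $2^i$ compositions of reflections in these facets. By the Brunn–Minkowski inequality, the $R$-neighbourhood of $S'$ exceeds $S'$ in volume by at least $\omega_lR^l$. By symmetry, $W$ has volume at least $2^{-i}\omega_lR^l$.

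All of $W$ is within $o(1)$ of a point $z_0\in\Delta$ on those $i$ facets, and $2^{-i}\omega_l\rho_V(z_0)\ge q_*$. Hence
$$N\mu_V(W)\ge(1-o(1))Nq_*R^l>(1+\eta)d\tau .$$
By (6), thin cells cannot cover $W$.

Taking $S$ to be a point proves the second assertion. Now let $S$ be the closed union of a component with fewer than $\sigma^{-\gamma}$ cells. Its diameter is at most $\sigma^{1-\gamma-o(1)}$, and every cell meeting $W$ is thin. This is impossible. ∎

We now use the variational scheme of García Trillos and Slepčev (2018). Their matching of the sample to the density at a scale below $\sigma$ is unavailable here, because empty regions can be much wider than $\sigma$. Lemma 6 takes its place.

Put $w_i=D_{ii}/(c_lN\sigma^l)$ and $\|u\|_w^2=N^{-1}\sum w_iu_i^2$. Then $\Lambda_j$ and $\tilde\Lambda_j$ are the min–max values of $\mathcal E(u)/\|u\|^2$ and $\mathcal E(u)/\|u\|_w^2$. We identify a function with its vector of values at the $p_i$, and write $u\to f$ for (3).

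**Lemma 7.** *In the setting of Theorem 1, let $\rho_{V_N}\to\rho$ uniformly.*

*(a) Suppose that $\mathcal E(u)$ and $\min\{\|u\|,\|u\|_w\}$ are bounded. Along a subsequence, $u\to f$ for some $f\in H^1(\Delta)$, and $\liminf\mathcal E(u)\ge E(f)$. Along it, also $\|u-\phi\|_w^2\to\int(f-\phi)^2\rho^2$ for all $\phi\in C(\Delta)$.*

*(b) For smooth $\phi$, $\mathcal E(\phi)\to E(\phi)$.*

**Proof.** *Step 1: no cell carries much mass.* We have $F\lesssim\sigma^2$. Apply (7) to each cell and its nearest non-thin cell. By Lemma 6,
$$\|u-\bar u\|^2\lesssim\sigma^{4\gamma}. \tag{10}$$
In non-thin cells $w_i\gtrsim1$. So either norm bound gives $\sum_{C\text{ non-thin}}h^l\bar u_C^2\lesssim1$. Adjacent cells have similarities $\gtrsim1$, and (7) gives
$$\sum_{C,C'\text{ adjacent and regular}}h^{l-2}(\bar u_C-\bar u_{C'})^2\lesssim1. \tag{11}$$

We claim that if $Q\ge1$, then for all cells $C$ and all adjacent $C,C'$,
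$$h^l\bar u_C^2\lesssim\sigma^\gamma,\qquad h^{l-1}|\bar u_C-\bar u_{C'}|\lesssim\sigma^{\gamma/2}. \tag{12}$$

Let $l\ge2$. Each non-thin cell belongs to a connected set of $\lceil\sigma^{-\gamma}\rceil$ linked non-thin cells. One of these has $h^l\bar u^2\lesssim\sigma^\gamma$. By (7), $h^{l/2}\bar u$ changes by $O(\sigma^{2\gamma})$ across each link, and so by $O(\sigma^\gamma)$ within the set. This proves the first bound, which thin cells inherit. The second follows because $l/2-1\ge0$.

Let $l=1$. Adjacent cells take their values from equal or consecutive non-thin cells. Since $a=1$, (7) gives $|\bar u_C-\bar u_{C'}|\lesssim\sigma^{2\gamma}$, which proves the second bound. With (9) and (11), it shows that $\bar u$ has bounded total variation. Thus $\bar u$ is uniformly bounded, and the first bound follows.

Below, (12) is used only near irregular cells. If $Q=0$, the corresponding terms are absent.

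*Step 2: compactness.* By (9), (11) and (12), $\bar u$ is bounded in $L^2$ and in $BV(\Delta)$. The space $BV(\Delta)$ embeds compactly in $L^1$ and continuously in $L^{l/(l-1)}$ (Ambrosio et al., 2000, Chapter 3). For $l=1$ this gives compactness in $L^2$.

For $l\ge2$, choose $\theta$ with
$$\frac{2(l-1)}l<\theta<\frac{2(l-1)}{l-\gamma},$$
so that $1<\theta<2$. Consider the total variation of $|\bar u|^\theta$. Since $\big||s|^\theta-|t|^\theta\big|\lesssim(1+|s|+|t|)|s-t|$, faces between regular cells contribute $O(1)$, by (11) and Cauchy–Schwarz. By (12), the other faces contribute
$$O\big(Q\,\sigma^{\,l-1-(l-\gamma)\theta/2}\big)=o(1).$$
Thus $\bar u$ is bounded in $L^{\theta l/(l-1)}$. This exponent exceeds $2$, so a subsequence of $\bar u$ converges in $L^2$, say to $f_\eta$.

*Step 3: the norms.* Choose one subsequence that works for all admissible rational $\eta$. By (9) and (12), irregular cells contribute $o(1)$ to $\|\bar u-\phi\|^2$. With (10), it follows that all limit points of $\|u-\phi\|^2$ lie between $(1\pm\eta)\int(f_\eta-\phi)^2\rho$. Letting $\phi$ approximate $f_{\eta'}$ shows that $f_\eta=f_{\eta'}$. Call this function $f$. Letting $\eta\to0$ gives $u\to f$.

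For the weighted norm, $\max w_i\le\sigma^{-o(1)}$, so (10) again allows us to replace $u$ by $\bar u$. At most $\sigma^{-o(1)}$ cells lie within $\sigma\log(1/\sigma)$ of an irregular cell. By (9) and (12), they contribute $o(1)$. At every other point, irregular cells contribute $o(1)$ to $w_i$. A Riemann sum then shows that these $w_i$ are bounded, and that $w_i=(1+O(\eta))\rho(p_i)+o(1)$ on compact subsets of the interior of $\Delta$. Here $O(\eta)$ depends only on $l$. Since $\bar u^2$ is uniformly integrable, letting $\eta\to0$ gives the weighted limit.

*Step 4: the lower bound.* For $e\in\mathbb Z^l$, put $g_e(z)=(\bar u(z+he)-\bar u(z))/h$ if both points lie in regular cells, and $g_e(z)=0$ otherwise. For any fixed finite set of vectors $e$, Jensen's inequality gives
$$\mathcal E(u)\ge(1-o(1))\frac{(1-\eta)^2\eta^{l+2}}{c_l}\sum_ek\big(\eta(|e|+\sqrt l)\big)\int g_e^2\rho^2. \tag{13}$$
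Hence $g_e$ is bounded in $L^2$. By (12), it differs from the full difference quotient by $O(Q\sigma^{\gamma/2})=o(1)$ in $L^1$, on the set where that quotient is defined. The quotient tends to $e\cdot\nabla f$ in distributions. So $f\in H^1$, and $g_e\rightharpoonup e\cdot\nabla f$ weakly in $L^2$.

Use weak lower semicontinuity in (13), let the finite set increase to $\mathbb Z^l$, and let $\eta\to0$. Since $\int k(|y|)(y\cdot\xi)^2dy=c_l|\xi|^2$, we obtain $\liminf\mathcal E(u)\ge E(f)$. This proves (a).

*Step 5: smooth functions.* Suppose that $p_i$ and $p_j$ lie in cells with centres $z$ and $z+he$. Then
$$A_{ij}\le k\big((|e|-\sqrt l)_+h/\sigma\big),\qquad |\phi(p_i)-\phi(p_j)|\le h\big(|e\cdot\nabla\phi(z)|+O(1+h|e|^2)\big),$$
with a constant depending only on $\phi$ and $l$. The same Riemann sum shows that pairs of regular cells contribute at most $E(\phi)$, in the limit as $N\to\infty$ and then $\eta\to0$.

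By (5), irregular cells contain $O(d\tau)$ points in total, and each cell contains $O(N\sigma^l+d\tau)$ points. The remaining pairs therefore contribute at most a constant times
$$\frac{d\tau(N\sigma^l+d\tau)}{N^2\sigma^l}. \tag{14}$$
This tends to zero for $\sigma\ge\sigma_c$, by (4). Thus $\limsup\mathcal E(\phi)\le E(\phi)$, and (a) gives the reverse inequality. ∎

**Proof of Theorem 1.** Take any sequence $V_N$. By (A2), (A3) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\rho_{V_N}\to\rho$ uniformly. Since $\rho\ge1/B$, we then have $\nu_j(\rho_{V_N})\to\nu_j(\rho)$. It suffices to show that $\Lambda_j(V_N)\to\nu_j(\rho)$.

By Lemma 7 and polarisation, the quadratic forms converge on each finite dimensional space of smooth functions. Smooth functions are dense in $H^1(\Delta)$, so $\limsup\Lambda_j\le\nu_j(\rho)$.

Conversely, pass to a subsequence along which $\Lambda_j$ converges. By Lemma 7(a), we may assume that the first $j$ orthonormal eigenvectors converge to $f_1,\dots,f_j$. Approximating the $f_i$ by continuous functions shows that linear combinations also converge in the sense of (3). The $f_i$ are therefore orthonormal, and Lemma 7(a) gives
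$$E\Big(\sum_i\xi_if_i\Big)\le|\xi|^2\lim\Lambda_j\qquad\text{for all }\xi\in\mathbb R^j.$$
Thus $\nu_j(\rho)\le\lim\Lambda_j$. Moreover, $f_2$ is orthogonal to constants and has Rayleigh quotient at most $\nu_2(\rho)$, so it is a second eigenfunction. The normalised case is identical, using $\|\cdot\|_w$ and rescaling the eigenvector at the end. ∎

### A.4 Proof of Theorem 2

The population objectives are bounded below because $1/B\le\rho_V\le B^l$ on $\Delta$.

Fix a small $\zeta\in(0,\epsilon/2)$. Put $r'=(1-\zeta)r$ and $t=\sigma_c/\sigma\ge1/(1-\epsilon)$. Take $\eta<\zeta^l/2$ and a grid with $h\ge\eta\sigma_c$ and $h/\sigma_c\to\eta$. Note that $h=o(r)$.

By (5), in every projection, a ball of radius $\tau r$ contains at most $d\tau^{O(1)}$ vertices. Distant pairs are negligible, since (4) gives $k(\tau r/\sigma)\le(d/N)^2k(r'/\sigma)$. In particular,
$$\max_iD_{ii}\le d\tau^{O(1)}\qquad\text{for every }V. \tag{15}$$

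Choose $(V_0,z_0)$ with $\kappa(z_0)\rho_{V_0}(z_0)=q_*$.

*The construction for $l\ge2$.* Move $z_0$ by $O(1/\tau)$ so that it stays on the same facets and is at least $1/\tau$ from all others. For fixed $s>0$ and $\|V-V_0\|_F=O(1/\tau)$,
$$N\mu_V\{z\in\Delta:|z-z_0|<sr\}=(s^l+o(1))d\tau .$$
Take $s^l=1+\zeta^l/2$. Lemma 5 gives such a $V$ for which $\{z\in\Delta:\zeta r<|z-z_0|<sr\}$ contains no point.

Let $S$ be the set of vertices within $\zeta r$ of $z_0$. Lemma 4(b), applied to the cells contained in the ball of radius $sr$, gives $|S|\gtrsim d\tau$. Also $|S|\lesssim d\tau$ and $|S^c|\gtrsim N$. The sets $S$ and $S^c$ are at least $r'$ apart, so
$$\operatorname{cut}(S):=\sum_{i\in S,\,j\notin S}A_{ij}\le|S|\,d\tau^{O(1)}k(r'/\sigma).$$

*The construction for $l=1$.* Move $z_0$ by at most $1/\tau$ so that it is at least $1/\tau$ from both endpoints. Lemma 5 gives a $V$ for which the interval of length $r'$ centred at $z_0$ contains no point. Let $S$ be the set of vertices on its left. Lemma 4(a) gives $|S|,|S^c|\gtrsim N/\tau$, and $\operatorname{cut}(S)\le d^2\tau^{O(1)}k(r'/\sigma)$.

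*Part 1.* In both cases,
$$\frac{\operatorname{cut}(S)}{\min\{|S|,|S^c|\}}\le d\tau^{O(1)}\sigma_c^{2-a}k(r'/\sigma).$$
Let $\operatorname{vol}(T)$ be the sum of the degrees in a set $T$ of vertices. If $T$ lies in a cube of side $g\ge\sigma$, then covering that cube by cubes of side $\sigma$ and applying Cauchy–Schwarz gives $\operatorname{vol}(T)\gtrsim|T|^2(\sigma/g)^l$. Hence $\operatorname{vol}(T)\gtrsim|T|\,d(\sigma/r)^l$ for both $T=S$ and $T=S^c$.

Two-valued test vectors give
$$\lambda_2(L)\le\operatorname{cut}(S)\Big(\frac1{|S|}+\frac1{|S^c|}\Big),\qquad \lambda_2(L_{\mathrm N})\le\operatorname{cut}(S)\Big(\frac1{\operatorname{vol}S}+\frac1{\operatorname{vol}S^c}\Big).$$
Write
$$\Omega=(\tau t)^{C}\exp\Big\{-\frac{a\tau}l\big((1-\zeta)^2t^2-1\big)\Big\},$$
where the constant $C$ may increase from line to line. By (4),
$$\lambda_2(L)\le d\sigma_c^2\Omega,\qquad \lambda_2(L_{\mathrm N})\le\sigma_c^2\Omega,\qquad \Lambda_2(V),\ \tilde\Lambda_2(V)\le\Omega. \tag{16}$$
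Since $\zeta<\epsilon$, we have $\Omega\le e^{-c\tau t^2}$ for some $c>0$. This proves part 1.

Now work in an optimal projection $\hat V$, with $u$ standardised as in part 2. In the standard case, $u^\top Lu=N\lambda_2(L)$. In the normalised case,
$$u^\top Lu=\lambda_2(L_{\mathrm N})\min_b\sum_iD_{ii}(u_i-b)^2\le N\lambda_2(L_{\mathrm N})\max_iD_{ii}.$$
In either case, (15) and (16) give $F\le h^2\Omega$. Similarities within a cell or between adjacent cells are at least $b_0=e^{-O(t^2)}$. Consequently
$$F/b_0=o(h^2). \tag{17}$$

*Part 2.* Truncate $u$ at $\pm T$, for fixed $T$, and call the result $v$. Truncation does not increase $F$. By (7) and (17), the total variation of $\bar v$ is at most a constant times
$$\big(F/(b_0h^2)\big)^{1/2}+QTh^{l-1}=o(1).$$
By the Poincaré inequality in $BV(\Delta)$, $\bar v$ is within $o(1)$ of a constant in $L^1$. Irregular cells contain $o(N)$ points, so (7) gives $\min_bN^{-1}\sum|v_i-b|\to0$.

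Also $N^{-1}\sum|u_i-v_i|\le1/T$. As $T$ is arbitrary, $\min_bN^{-1}\sum|u_i-b|\to0$. Since $\sum u_i=0$, part 2 follows.

*Part 3.* Suppose that $q(\hat V)\ge(1+\delta)q_*$ along a subsequence. Take $\zeta$ and $\eta$ so small that $(1+\eta)/(1+\delta)<1-2\zeta$. By (6), the thin cells have total length at most $(1+\eta)r/(1+\delta)$. So similarities between consecutive non-thin cells, and between any cell and its nearest non-thin cell, are at least
$$b_1=k\big((1-2\zeta)r/\sigma\big)=e^{-(1-2\zeta)^2t^2\tau}.$$
There are $O(1/h)$ consecutive pairs of non-thin cells, and at most $Q$ of them are not adjacent. By (7) and Cauchy–Schwarz,
$$\|u-\bar u\|^2+(\max\bar u-\min\bar u)^2\lesssim\frac F{b_0h^2}+\frac{(Q+1)F}{b_1h}.$$
The first term tends to zero by (17). The second is at most
$$(\tau t)^C\exp\big\{-\tau t^2\big((1-\zeta)^2-(1-2\zeta)^2\big)\big\}\to0 .$$
Thus $u$ is within $o(1)$ of a constant in norm. This contradicts $\sum u_i=0$ and $\|u\|=1$. ∎

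### A.5 Proof of Theorem 3

For $1/B\le\rho\le B^2$, a second eigenfunction $f$ with $\int f^2\rho=1$ satisfies $\|f\|_\infty\le M_0(\beta,B)$. Indeed, the Sobolev inequality on the square bounds the associated Neumann heat operator at time one from $L^2$ to $L^\infty$ (Davies, 1989, Section 2.4), and $\nu_2(\rho)$ is bounded.

*Part 1.* As before, assume $\rho_{V_N}\to\rho$ and take $h/\sigma\to\eta$. Lemma 4(a) applies to this grid. By (5), $Qh\lesssim d\tau/(N\sigma)\to0$, and irregular cells contain $o(N)$ points.

For $l=2$, expression (14) equals $d\tau/N+(d\tau/(N\sigma))^2$, which tends to zero. Step 5 of Lemma 7 therefore gives $\limsup\mathcal E(\phi)\le E(\phi)$ for smooth $\phi$. By reflection and mollification, approximate $f$ in $H^1$ by smooth functions bounded by $M_0$. A sufficiently close approximation, once centred and rescaled on the sample, is feasible for all large $N$. Hence $\limsup\Lambda^M\le\nu_2(\rho)$.

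Let $u$ attain $\Lambda^M$, and now set $\bar u=0$ on irregular cells. Since $|u_i|\le M$, (7) gives $\|u-\bar u\|\to0$. Inequality (11) still holds, and faces of irregular cells contribute $O(Qh)=o(1)$ to the total variation. So $\bar u$ is bounded in $BV\cap L^\infty$, and a subsequence converges in $L^2$. The first paragraph of Step 3 gives $u\to f'$, with $\int f'\rho=0$ and $\int f'^2\rho=1$.

In Step 4, $g_e$ now differs from the difference quotient by $O(Qh)=o(1)$ in $L^1$. That step therefore gives $\liminf\Lambda^M\ge E(f')\ge\nu_2(\rho)$.

*Part 2.* Put $g=d\tau/(2BN)$. By (A2), every univariate projection gives $[-g/2,g/2]$ probability at most $d\tau/(2N)$. Lemma 5, in projection dimension one, provides a unit vector $v$ for which this interval contains no point. Complete $v$ to a planar projection.

By Lemma 4(a) with $h=\beta$, each of the two halves of $\Delta$ separated by the empty strip contains at least $c_0N$ points, where $c_0=c_0(\beta,B)$. Enlarge $M_0$ to at least $c_0^{-1/2}$. The standardised indicator of one half is then feasible, and its energy is $O(\sigma^{-4}k(g/\sigma))$.

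This bound increases with $\sigma$ for $\sigma\le g/2$. Our hypothesis gives $\sigma\le g/\sqrt{10\tau}$, so the energy is $O(\tau^2g^{-4}e^{-5\tau})=O(e^{-\tau})$. ∎
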